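# Monotone Concept Geometry Needs Polynomial Euclidean Dimension Once Three Long Branches Meet

Claude

*Autonomous unpublished manuscript*

## Abstract

Nava and Wyart derive hierarchical concept geometry from a Gram matrix that decays with distance in a taxonomy. We determine, for deep taxonomies of fixed shape, how far the rank of that matrix can be lowered while the decay still holds for every pair of concepts. We require only that closer concepts have larger inner products. Fix a tree of maximum degree $k\ge3$ and refine each edge into $\ell$ steps. As $\ell\to\infty$, the least Euclidean dimension for unit vectors is $\ell^{\theta_k+o(1)}$, where

$$\theta_k=\Big(\frac32+\frac2\pi\arcsin\frac1{k-1}\Big)^{-1}.$$

For binary taxonomies the exponent is $6/11$. With unrestricted norms, the least dimension is $\ell^{1/2+o(1)}$ for every $k\ge3$. Both lower bounds come from a single branching node and hold for every decay profile. We match them by constructions.

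| Requirement on a matrix that decays with tree distance | Least rank | Source |
|---|---|---|
| Positive semidefinite (PSD), exact function of distance | $\Theta(\ell)$ | Observation, §3.2 |
| PSD, unit diagonal | $\ell^{\theta_k+o(1)}$ | **Theorem 1** |
| PSD, any diagonal | $\ell^{1/2+o(1)}$ | **Theorem 2** |
| One negative eigenvalue allowed | at most $3$ | follows from [9] |

*Table 1: The cost of decay on a fixed tree of maximum degree $k\ge3$ whose edges are refined into $\ell$ steps.*

## 1 Introduction

Concepts that are near each other in a taxonomy tend to have similar representations. Nava and Wyart [1] turn this regularity into a theory. They model normalized co-occurrence as a decreasing function of tree distance and identify it with the Gram matrix of word embeddings. On symmetric trees, they prove that the dominant split modes appear from coarse to fine.

That identification needs an embedding dimension at least as large as the rank of the kernel. For smaller dimensions, [1, Appendix D] shows empirically that low-rank PSD truncations still decay *on average* over the pairs at each distance. A pairwise guarantee would be stronger: truncation might change the similarities while keeping them in the right order. We ask at which dimensions such a guarantee is possible, for any embedding method.

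A chain of concepts needs only two dimensions, since it can be placed on a short circular arc. Our contribution is to show that three long chains meeting at a node need polynomially many, and to find the exponent for every fixed taxonomy shape. For cosine similarity, the exponent depends on the maximum degree and on nothing else. For unnormalized inner products it is always $1/2$.

## 2 Related work

**Hierarchical representation.** The spectral analyses of [1] and of Storan, Tolias and Miolane [2] start from exactly symmetric statistics. Weaker descriptions of a tree can be very cheap. Ancestry can be encoded in three dimensions with two encoders [3], and adjacency in an $n$-node tree of bounded degree in $O(\log n/\log\log n)$ dimensions [4]. Sarkar [9] embeds every finite tree in the hyperbolic plane with distortion arbitrarily close to one, after scaling. Applying $-\cosh$ to those distances gives the last row of Table 1.

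**Order-preserving embeddings.** Bilu and Linial [5] show that preserving the order of distances in a general metric can require linear dimension. Alon et al. [6] study approximate order preservation, including for trees. For exact order on trees, Tabaghi et al. [7] give a lower bound logarithmic in the maximum degree. That bound is constant for the trees considered here.

**Techniques.** We use the trace bound on rank, as in [5, 8]. Powers of tree metrics that embed in Hilbert space are studied in [10], and Lemma 1 computes the case we need by a standard Mellin transform. Our entropy argument is inspired by the Kolmogorov–Szegő link between prediction error and log-determinants. The construction for Theorem 1 borrows from the Lévy–Ciesielski expansion and from hierarchical low-rank matrices, and uses the exponential sums of [11].

## 3 Theory

### 3.1 From a decaying kernel to monotone geometry

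Fix a finite tree $T$ of maximum degree $k\ge3$. Let $T_\ell$ be obtained by replacing each edge with a path of $\ell$ edges. Assign a vector $v_x\in\mathbb R^D$ to each node, and write $G_{xy}=\langle v_x,v_y\rangle$.

**Assumption 1 (Monotone geometry).** For all nodes, not necessarily distinct,

$$\operatorname{dist}(x,y)<\operatorname{dist}(x',y')\quad\Longrightarrow\quad G_{xy}>G_{x'y'}.$$

Pairs at equal distance may have different inner products. The assumption therefore covers every kernel allowed in [1], together with any truncation error or fluctuation that preserves its order.

Let $D_{\rm free}(T_\ell)$ be the least $D$ for which Assumption 1 can hold. Let $D_{\rm unit}(T_\ell)$ be the least such $D$ for unit vectors. Up to one coordinate, $D_{\rm unit}$ is also the least dimension in which Euclidean distances can respect all strict comparisons of tree distances.

### 3.2 The cost of one branching node

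**Observation:** If $G_{xy}=f(\operatorname{dist}(x,y))$ exactly, with $f$ strictly decreasing, then $D\ge\ell$.

Otherwise, some vector along a path of $\ell$ nodes is a linear combination of its predecessors. This relation depends only on the Gram matrix, so it holds on every path of the same length. Slide it until the predecessors end at a branching node. The two possible next nodes then have equal vectors, which gives $f(2)=f(0)$, a contradiction.

Assumption 1 leaves room for error, and this permits polynomial compression. Our results determine how much. Put

$$\alpha_k=1+\frac2\pi\arcsin\frac1{k-1},\qquad \theta_k=\frac1{\alpha_k+1/2}.$$

**Theorem 1 (Unit vectors).** *For every fixed tree $T$ of maximum degree $k\ge3$, as $\ell\to\infty$,*

$$\ell^{\theta_k-o(1)}\le D_{\rm unit}(T_\ell)\le O_T\big(\ell^{\theta_k}\log^5\ell\big).$$

Here $\theta_3=6/11$, $\theta_4\approx0.583$ and $\theta_5\approx0.602$.

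**Theorem 2 (Unrestricted norms).** *For every fixed tree $T$ of maximum degree at least three, as $\ell\to\infty$,*

$$\ell^{1/2-o(1)}\le D_{\rm free}(T_\ell)\le O_T\big(\ell^{1/2}\log\ell\big).$$

Both lower bounds hold for any taxonomy in which $k$ edge-disjoint paths of length $\ell$ leave one node. In particular, for fixed $\epsilon>0$ and large $\ell$, no PSD truncation of rank at most $\ell^{1/2-\epsilon}$ is monotone on such a taxonomy, whatever the co-occurrence statistics.

**Interpretation.** The following heuristic explains the exponents. The proofs are in Appendix A.

At a node of degree $k$, squared distance cannot grow faster than about $r^{\alpha_k}$. At that rate, consecutive distances of order $\ell$ are separated by a gap of about $\ell^{\alpha_k-1}$. With $D$ coordinates we can resolve segments of length $\ell/D$. Finer details must share nearly orthogonal directions, which causes errors of size $(\ell/D)^{\alpha_k}D^{-1/2}$. Equating error and gap gives $D=\ell^{\theta_k}$.

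With unrestricted norms, the nodes within distance $b$ of a branching node can receive very long private vectors. The rest of the embedding can then be smooth below scale $b$. The cost is $b+\ell/b$, which is least at $b=\sqrt\ell$.

## 4 Limitations

The results are asymptotic in branch length and give no useful numerical bound at the depth of WordNet. They concern all pairs, so they do not conflict with the decay of averages measured in [1]. The exponents are exact, but subpolynomial factors remain undetermined.

## 5 Conclusion

Keeping only the order of a decaying kernel lowers the required dimension from linear to a fractional power of the branch length. That power is $\theta_k$ for cosine similarity and $1/2$ for general inner products. No choice of kernel or training method can improve either exponent. Since rank three suffices with one negative eigenvalue, the polynomial cost is due to positive semidefiniteness.

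## A Proofs of the dimension bounds

**Proof map.** Section A.1 finds the critical power on a star, and A.2 extends the resulting growth restriction to arbitrary profiles. Section A.3 makes the Observation stable under errors. Section A.4 combines these tools to prove both lower bounds. Sections A.5 and A.6 give the constructions.

**Assumption map.**

| Result | What it uses |
|---|---|
| Lemmas 1–3 | Only the hypotheses in their statements |
| Lower bounds | Assumption 1 on $k$ paths of length $\ell$ leaving one node; unit norms for Theorem 1 |
| Upper bounds | $T$ is fixed; degrees at most $k$ for Theorem 1 |

Positive constants $c,C$ may depend on $T$ and on fixed exponents, and may change from line to line. Let $X_k$ be the metric space of $k$ half-lines, called *legs*, glued at their origins. Let $X_{k,m}\subset X_k$ consist of the *sites* $(a,i)$ at distance $i-\frac12$ along leg $a$, for $1\le i\le m$. Any two legs of $X_{k,m}$ form a path with unit spacing.

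### A.1 The critical power on a star

**Lemma 1 (Critical power).** *For $1<\beta\le2$, the function $\operatorname{dist}^\beta$ is a squared Hilbert distance on $X_k$ if and only if $\beta\le\alpha_k$.*

*Proof.* For $\beta=2$, the origin would be the midpoint of each pair among three distinct points, which is impossible. Let $\gamma=2-\beta\in(0,1)$.

By Schoenberg's criterion, we must decide whether $\sum c_ic_j\operatorname{dist}(x_i,x_j)^\beta\le0$ for all finite configurations with $\sum c_i=0$. Let $u_a(y)$ be the total weight on leg $a$ beyond position $y$. Integrating twice gives

$$-\sum_{i,j}c_ic_j\operatorname{dist}(x_i,x_j)^\beta=\beta(\beta-1)\Big[\sum_a\mathcal A(u_a,u_a)-\sum_{a\ne b}\mathcal B(u_a,u_b)\Big].$$

Here $\mathcal A$ and $\mathcal B$ are the bilinear forms on $(0,\infty)$ with kernels $|x-y|^{-\gamma}$ and $(x+y)^{-\gamma}$. The $u_a$ range over all step functions of bounded support. If $\bar u$ is their mean, the bracket equals

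$$\sum_a(\mathcal A+\mathcal B)(u_a-\bar u,u_a-\bar u)+k\big(\mathcal A-(k-1)\mathcal B\big)(\bar u,\bar u).$$

The substitution $u\mapsto e^{(1-\gamma/2)\sigma}u(e^\sigma)$ turns both forms into convolutions. With $z=\gamma/2+i\omega$, their Fourier multipliers are

$$\widehat{\mathcal B}=\int_0^\infty\frac{y^{z-1}\,dy}{(1+y)^\gamma}=\frac{|\Gamma(z)|^2}{\Gamma(\gamma)}>0,$$

$$\widehat{\mathcal A}=\int_0^\infty\frac{y^{z-1}\,dy}{|1-y|^\gamma}=2\operatorname{Re}\frac{\Gamma(z)\Gamma(1-\gamma)}{\Gamma(1-\bar z)}=\widehat{\mathcal B}\,\frac{\cosh\pi\omega}{\cos(\pi\gamma/2)}.$$

The last equality uses the reflection formula. Thus the bracket is nonnegative when $(k-1)\cos(\pi\gamma/2)\le1$, which is the condition $\beta\le\alpha_k$.

Otherwise, $\widehat{\mathcal A}-(k-1)\widehat{\mathcal B}$ is negative near $\omega=0$. Some real, smooth, compactly supported function then makes $\mathcal A-(k-1)\mathcal B$ negative. Approximate it uniformly by a step function and use that function on every leg. ∎

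### A.2 Regularity of an arbitrary decay profile

Call a nondecreasing function $\phi:\{0,\dots,2m\}\to[0,\infty)$ *admissible* if there are Hilbert space points $p_P$, for $P\in X_{k,m}$, such that

$$\phi(d-1)\le\|p_P-p_Q\|^2\le\phi(d+1)\qquad\text{whenever }d=\operatorname{dist}(P,Q)\ge1.$$

**Lemma 2 (Growth and gaps).** *For every $\beta>\alpha_k$ there is a constant $C$ such that, for all $m\ge2$, every admissible $\phi$ satisfies:*

1. *$\phi(R)\le C(R/r)^\beta\phi(r)$ for $2\le r\le R\le m$.*
2. *$\phi(r+1)-\phi(r)\le Cm^{\beta-1}\phi(2)$ for $1\le r\le m/2$.*

*Proof.* **Item 1.** Extend $\phi$ by $\phi(x)=\phi(\lfloor x\rfloor)$. Call an exponent *valid* if item 1 holds for it, with a constant independent of $m$ and $\phi$.

The exponent $2$ is valid. Indeed, for integers $r,R$, two sites at distance $R+1$ are joined by $O(R/r)$ hops of distance at most $r-1$, and the triangle inequality applies. Let $\beta_*$ be the infimum of the valid exponents, and suppose that $\beta_*>\alpha_k$.

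Lemma 1 gives a configuration with $\sum c_i=0$ and $\sum c_ic_jd_{ij}^{\beta_*}>0$. Dilate it by $\lambda$ and move each point to a nearest site. The corresponding Hilbert points satisfy $\sum c_ic_j\|p_i-p_j\|^2\le0$. For fixed small $\epsilon$ and large $\lambda$, each squared distance with $i\neq j$ lies between $\phi(\lambda(d_{ij}-\epsilon))$ and $\phi(\lambda(d_{ij}+\epsilon))$.

Use the lower value when $c_ic_j>0$ and the upper value otherwise. After rescaling, we obtain constants $A$ and $\lambda_0\ge2$, and finitely many $a_\nu\in\mathbb R$ and $t_\nu\in[1,A]$, such that

$$\sum_\nu a_\nu t_\nu^{\beta_*}>0,\qquad \sum_\nu a_\nu\phi(\lambda t_\nu)\le0\quad(\lambda_0\le\lambda\le m/A).\tag{1}$$

For $\beta$ near $\beta_*$, put $\chi(x)=\phi(x)x^{-\beta}$. Since $\phi$ is nondecreasing and $2$ is valid, changing the argument by a bounded factor within $[2,m]$ changes $\chi$ by a bounded factor.

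Fix $r\ge\lambda_0$ and put $F(R)=\int_r^R\chi(x)\,dx/x$. Integrating (1) against $\lambda^{-\beta-1}d\lambda$ gives

$$\sum_\nu a_\nu t_\nu^\beta\int_{rt_\nu}^{Rt_\nu}\chi(x)\frac{dx}x\le0.$$

Each integral equals $F(R)+O(\chi(r)+\chi(R))$. Hence

$$F(R)\le B\big(\chi(r)+\chi(R)\big)\qquad(r\le R\le m/A),$$

with one constant $B$ for all $\beta$ near $\beta_*$.

Now choose such a $\beta<\beta_*$ with $\beta+1/(2B)>\beta_*$. The function $Y=F-B\chi(r)$ satisfies $RY'(R)=\chi(R)\ge Y(R)/B$ almost everywhere. So $R^{-1/B}Y(R)$ is nondecreasing. Since $\beta+1/(2B)$ is valid, for $K\ge1$ and $KR\le m/A$ we get

$$Y(R)\le K^{-1/B}Y(KR)\le BK^{-1/B}\chi(KR)\le CK^{-1/(2B)}\chi(R).$$

Also $F(R)\ge c\chi(R)$ when $R\ge2r$. Taking $K$ to be a large constant gives $\chi(R)\le C\chi(r)$ for $2r\le R\le m/(AK)$. The remaining ranges of $r$ and $R$ cost only bounded factors. Thus $\beta<\beta_*$ is valid, a contradiction.

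**Item 2.** Take four sites on a path with successive gaps $n+2$, $r-1$ and $n+2$. Their points satisfy

$$\|p_1-p_3\|^2+\|p_2-p_4\|^2-\|p_1-p_4\|^2-\|p_2-p_3\|^2=-2\langle p_2-p_1,p_4-p_3\rangle\le2\phi(n+3).$$

Admissibility then gives

$$\phi(r+n)-\phi(r)\le\tfrac12\big[\phi(r+2n+4)-\phi(r)\big]+\phi(n+3).$$

Iterate along $n_i=5\cdot2^i-4$, stopping at the last index $I$ with $n_I\le m/2$. By item 1 and $\beta>1$,

$$\phi(r+1)-\phi(r)\le2^{-I}\phi(m)+\sum_{i<I}2^{-i}\phi(n_i+3)\le Cm^{\beta-1}\phi(2).\qquad∎$$

### A.3 Approximate distance kernels have high rank

**Lemma 3 (Stable rank bound).** *For every $\delta>0$ there is $c>0$ such that the following holds for all large $m$. Let $p_P\in\mathbb R^D$, for $P\in X_{3,m}$, satisfy*

$$\langle p_P,p_Q\rangle=F(\operatorname{dist}(P,Q))+E_{PQ},\qquad F(0)-F(1)=1.$$

*If every row of $E$ has Euclidean norm at most $\varepsilon=m^{-\delta}$, then $D\ge cm$.*

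*Proof.* For families of column vectors, define

$$h(A)=\log\det(I+A^\top A),\qquad h(B\mid A)=h(A,B)-h(A)=h\big((I+AA^\top)^{-1/2}B\big).$$

Adding columns to $A$ increases $h(A)$ and decreases $h(B\mid A)$. Moreover,

$$h(B-B'\mid A)\le2h(B\mid A)+2h(B'\mid A).\tag{2}$$

This follows from $(B-B')(B-B')^\top\preceq2BB^\top+2B'B'^\top$ and the subadditivity of $S\mapsto\log\det(I+S)$ on PSD matrices.

**Stability.** On PSD matrices, $\log\det(I+S)$ is $1$-Lipschitz in trace norm. The trace norm is at most the sum of the Euclidean norms of the rows.

Each family below consists of combinations of boundedly many $p_P$, with bounded coefficients, and uses each $p_P$ boundedly often. Its Gram matrix therefore differs by rows of norm $O(\varepsilon)$ from its *ideal* Gram matrix, computed with $E=0$. Two facts follow.

- Families of $N$ vectors with the same ideal Gram matrix have values of $h$ within $O(\varepsilon N)$.
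- If $A$ and $B$ are ideally orthogonal and have $N$ vectors in total, then $h(B\mid A)=h(B)+O(\varepsilon N)$.

**Notation.** Index the path through legs 1 and 2 as $(p_i)_{-m<i\le m}$, with leg 2 at $i\ge1$. Define $p_i'$ in the same way using legs 1 and 3. The difference $y_i=p_i-p_i'$ vanishes for $i\le0$ and is ideally orthogonal to leg 1. Put

$$\nabla p_i=p_i-p_{i-2},\qquad H_J(M)=h(\nabla^Jp_1,\dots,\nabla^Jp_M).$$

Fix an integer $J_0>1/\delta$. Let $1\le J\le J_0$, $M\ge2J+2$ and $KM\le m/2$.

**The past cannot predict the next block.** Set

$$A=(\nabla^Jp_i)_{-KM<i\le0},\qquad B=(\nabla^Jp_i)_{1\le i\le M},\qquad B'=(\nabla^Jp'_i)_{1\le i\le M}.$$

Expand $H_J(KM)$ into $K$ terms, each a block of length $M$ conditioned on the earlier blocks. Translate each block to $B$, and enlarge its translated past to $A$. Stability gives

$$H_J(KM)/K\ge h(B\mid A)-C\varepsilon KM.$$

The families $(A,B)$ and $(A,B')$ have the same ideal Gram matrix, and $B-B'$ is ideally orthogonal to $A$. By (2),

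$$h(B-B')\le4H_J(KM)/K+C\varepsilon KM.\tag{3}$$

**Two reflections give a shift.** Put $o_i=p_i-p_{1-i}$ and $\tilde o_i=p_{i-1}-p_{-i}$. On indices $i\ge1$, each of the sequences $y,o,\tilde o$ has ideal Gram matrix $2F(|i-j|)-2F(i+j-1)$. Also $o_i-\tilde o_{i-1}=\nabla p_i$.

Apply $\nabla^J$ to this identity for $2J+2\le i\le M$. By stability, both families on the left have $h$ at most $h(B-B')+C\varepsilon M$. Using (2) without conditioning, translating, and applying (3), we obtain

$$H_{J+1}(M-2J-1)\le16H_J(KM)/K+C\varepsilon KM.$$

Set $b=2J_0+2$ and $M=bN$. Since $M-2J-1\ge N$,

$$\frac{H_{J+1}(N)}N\le16b\,\frac{H_J(bKN)}{bKN}+C\varepsilon K.\tag{4}$$

**Iteration.** Take the largest integer $K$ with $n=(bK)^{J_0}\le m/2$. Then $n\ge cm$ and $\varepsilon K\to0$. Applying (4) $J_0$ times gives

$$H_{J_0+1}(1)\le CH_1(n)/n+o(1).$$

The vectors $\nabla^{J_0+1}p_1$ and $\nabla^{J_0+1}p'_1$ have equal squared norms up to $O(\varepsilon)$. Their difference is $y_1$, whose squared norm is $2+O(\varepsilon)$. So $H_{J_0+1}(1)\ge\log(3/2)-o(1)$, and hence $H_1(n)\ge cn$.

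Finally, $\|\nabla p_i\|\le4$ by the triangle inequality. Concavity gives

$$H_1(n)\le D\log(1+16n/D)\le4\sqrt{nD}.$$

Therefore $D\ge cm$. ∎

### A.4 Proof of Theorems 1 and 2: lower bounds

Restrict the embedding to $k$ legs of length $\ell$ leaving one node. Let $g(r)$ be the least inner product at distance $r$. It is strictly decreasing, and

$$g(r)\le G_{xy}<g(r-1)\qquad\text{if }\operatorname{dist}(x,y)=r\ge1.\tag{5}$$

We treat two cases together.

- In the *unit case*, fix $0<\theta<\theta_k$ and choose $\beta>\alpha_k$ with $\theta(\beta+\frac12)=1-2\delta$ for some $\delta>0$.
- In the *free case*, fix $0<\theta<1/2$ and take $\beta=3/2>\alpha_k$.

Put

$$m=\lfloor\ell^\theta\rfloor,\qquad t=\lfloor\ell/(100m)\rfloor,\qquad s=8t,$$

$$\eta(r)=\max\{g(r)-g(4t),0\},\qquad S=\frac1s\sum_{r\ge0}\eta(r)>0.$$

It suffices to prove $D\ge cm$ for large $\ell$, so assume $D\le m$. In the free case, $m/t\to0$.

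**Step 1: control the gaps.** Cut the first $100mt$ nodes of each leg, excluding the branching node, into *cells* of $t$ nodes. Index the cells by $X_{k,100m}$. Nodes in cells at distance $d\ge1$ are at distance between $(d-1)t+1$ and $(d+1)t$.

Within a cell, the matrix $(G_{xy}-g(4t))$ has rank at most $D+1$. By (5), its off-diagonal entries are nonnegative, with row sums at most $2sS$. Discard the nodes whose diagonal entry exceeds $2sS$.

In the unit case no node is discarded, because $\eta(0)\le sS$. In the free case the discarded nodes form a strictly diagonally dominant submatrix, so there are at most $D+1\le t/2$ of them.

The average of the remaining vectors has squared norm between $g(t)$ and $\bar g=g(4t)+64S$. Give each average a private coordinate that raises its squared norm to $\bar g$. These points show that

$$\phi(0)=0,\qquad\phi(j)=2\big(\bar g-g(jt)\big)\quad(j\ge1)$$

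is admissible. Since $\phi(2)\le128S$, Lemma 2 gives

$$g(r)-g(r+s)\le\Delta:=Cm^{\beta-1}S\qquad(t\le r\le2ms).\tag{6}$$

**Step 2: remove long vectors in the free case.** Take $D+2$ nodes on a leg with spacing $r_0=\lfloor t/(m+1)\rfloor$. Their matrix $(G_{xy}-g(4t))$ is singular, so it is not strictly diagonally dominant. Therefore

$$\eta(0)\le2\sum_{j\ge1}\eta(jr_0-1)\le2sS/r_0\le CmS.\tag{7}$$

Now consider the first $8m$ cells of each leg. For cells at distance $d\ge0$, subtract $g(\max\{d+1,4\}t)$ from the corresponding block of $G$. The resulting matrix $G'$ has rank at most $D'=D+8km$. An off-diagonal entry at node distance $r$ lies in $[0,\eta(r-1)]$ if $d\le3$, and in $[0,\Delta]$ otherwise.

In any principal submatrix of size $N=2D'+1$, the off-diagonal part of a row has squared norm at most

$$2\eta(0)sS+N\Delta^2\le\Theta^2,\qquad\Theta:=C\sqrt{ms}\,S.$$

Call a node *long* if $G'_{xx}>\Theta$. Suppose there were $N$ long nodes, and rescale their submatrix symmetrically to have unit diagonal. It would have trace $N$ and squared Frobenius norm at most $2N$. Its rank would be at least $N^2/(2N)>D'$, which is impossible. Thus there are $O(m)$ long nodes.

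In the unit case, call no node long and set $\Theta=0$.

**Step 3: average with the same weights everywhere.** For $P=(a,i)\in X_{3,m}$, let $x_P$ be the node at distance $(i-\frac12)s$ along leg $a$. Let $\Omega$ consist of the integers $\omega\in[-t,t]$ such that no node at offset $\pm\omega$ from any $x_P$ is long. Each long node excludes at most two offsets. So $\Omega$ is symmetric and $|\Omega|\ge t$.

Let $\bar v_P$ be the average of the vectors at offsets $\Omega$ from $x_P$. Put

$$p_P=(\bar v_P,\sqrt\tau\,v_{x_P})\in\mathbb R^{2D},$$

where $\tau=\ell^\delta/s$ in the unit case and $\tau=0$ in the free case.

Let $\xi$ be the difference of two independent uniform elements of $\Omega$. By symmetry, their sum has the same law. Define

$$F(j)=\mathbb E\,g(|js+\xi|)+\tau g(js),\qquad E_{PQ}=\langle p_P,p_Q\rangle-F(\operatorname{dist}(P,Q)).$$

Each value of $\xi$ has probability at most $1/t$. Summing the gaps in (5) and using (6) gives

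$$0\le E_{PP}\le\frac{2\eta(0)+\Theta}t,\qquad0\le E_{PQ}\le\Big(\frac1t+\tau\Big)\Delta\quad(P\ne Q).$$

Next we bound $F(0)-F(1)$ from below. Cover $[-t,t]$ by disjoint intervals of $r+1$ integers. Cauchy–Schwarz gives $\Pr(|\xi|\le r)\ge(r+1)/s$ for $0\le r\le4t$. Since $\eta$ is nonincreasing and vanishes from $4t$ on, this implies $\mathbb E\,\eta(|\xi|)\ge S$. As $s+\xi\ge4t$,

$$F(0)-F(1)\ge S+\tau\eta(0).$$

Rescale the vectors so that $F(0)-F(1)=1$. In the unit case, every row of $E$ then has norm at most

$$C\ell^{-\delta}+C\ell^\delta m^{\beta-1/2}/s=O(\ell^{-\delta}).$$

In the free case, (7) bounds that norm by

$$C\sqrt{m/s}+Cm/s=O(\ell^{\theta-1/2}).$$

Both bounds are polynomially small in $m$. Lemma 3 gives $2D\ge cm$. ∎

### A.5 Proof of Theorem 1: upper bound

Both constructions use the lift

$$u\mapsto\big(u,\sqrt{\rho^2-\|u\|^2}\big).\tag{8}$$

On a fixed finite set, the lifted vectors have norm $\rho$. Their inner products are $\rho^2-\frac12\|u-u'\|^2+o(1)$ as $\rho\to\infty$. For Theorem 1 it therefore suffices to order Euclidean distances correctly.

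Call the edges of $T_\ell$ *steps*, and call the subdivided edges of $T$ *branches*. Orient all steps away from a vertex of $T$. There are $n=O(\ell)$ steps.

**Step 1: choose the profile.** Put $\alpha=\alpha_k$ and

$$\kappa(j)=\tfrac12\big((j+1)^\alpha-2j^\alpha+|j-1|^\alpha\big).$$

Then $\kappa(0)=1$, and $cj^{\alpha-2}\le\kappa(j)\le1$ for $j\ge1$. For steps $e,e'$ whose midpoints are at distance $j$, set $K_{ee'}=\pm\kappa(j)$. The sign is positive when their orientations agree along the path through both. On the branches meeting at one vertex, $K$ is the Gram matrix of the increments of the embedding in Lemma 1, so it is PSD there.

Cut the metric tree at Poisson points of rate $\lambda=20\log\ell/\ell$. Set $K_{ee'}$ to zero whenever the two midpoints are separated. With probability $1-O(\ell^{-20})$ every branch is cut, and the resulting block-diagonal matrix is then PSD. Its expectation, which has entries $\pm\kappa(j)e^{-\lambda j}$, is therefore entrywise within $O(\ell^{-20})$ of a PSD matrix.

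The corresponding squared-distance profile is

$$\psi(r)=\sum_{1\le i,i'\le r}\kappa(|i-i'|)e^{-\lambda|i-i'|}\le r^\alpha.$$

For $0\le r\le n$, its gaps satisfy

$$\psi(r+1)-\psi(r)=1+2\sum_{j=1}^r\kappa(j)e^{-\lambda j}\ge c\Big(\frac{r+1}{\log\ell}\Big)^{\alpha-1}.\tag{9}$$

**Step 2: make interactions low-rank.** We use the following result of [11]. For fixed $\gamma>0$ and $0<\epsilon\le1/n$, the function $r^{-\gamma}$ is approximated within $\epsilon$ on $[1,n]$ by a linear combination of $O(\log^2(1/\epsilon))$ real exponentials in $r$.

For $j\ge2$,

$$\kappa(j)=\frac{\alpha(\alpha-1)}2\int_{-1}^1(1-|y|)(j+y)^{\alpha-2}\,dy.$$

Thus, for $2\le j<n$, we can replace $\kappa(j)e^{-\lambda j}$ by a combination of $O(\log^2\ell)$ exponentials in $j$, with error $O(\ell^{-20})$. Make this replacement and add $\ell^{-15}I$. The result is positive definite, so it is the Gram matrix of linearly independent vectors $z_e$.

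Let $u_x$ be the sum of the $z_e$ from the root to $x$. Then

$$\|u_x-u_y\|^2=\psi(\operatorname{dist}(x,y))+O(\ell^{-13}).$$

A *run* is an interval $I$ of steps within a branch. The block of inner products between steps inside and outside $I$ has rank $O(\log^2\ell)$. Indeed, each exponential contributes rank one on each side of $I$, and the entries with $j=1$ affect at most two rows.

**Step 3: decompose by scale.** Let $W_I$ consist of the vectors in $\operatorname{span}\{z_e:e\in I\}$ that are orthogonal to $\sum_{e\in I}z_e$ and to every $z_e$ with $e\notin I$. By Step 2,

$$|I|-R\le\dim W_I\le|I|,\qquad R=O(\log^2\ell).$$

Disjoint runs have orthogonal spaces, nested runs have nested spaces, and a single step has $W_I=0$.

Bisect each branch recursively, as evenly as possible. For a run with halves $I_1,I_2$, put

$$V_I=W_I\ominus(W_{I_1}\oplus W_{I_2}).$$

These spaces are mutually orthogonal and have dimension at most $2R$. Their common orthogonal complement $V_0$ in the span of the $z_e$ has dimension $O(R)$.

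Let $u_{x,I}$ be the projection of $u_x$ onto $V_I$. It vanishes unless $x$ is interior to $I$, because otherwise the root path contains all of $I$ or none of it. If $x$ is interior, only the part of the root path within $I$ contributes. Hence $\|u_{x,I}\|^2\le2|I|^\alpha$.

**Step 4: share coordinates between distant runs.** Let $N=\lceil(\ell\log^2\ell)^{\theta_k}\rceil$. There are unit vectors $w_1,\dots,w_\ell\in\mathbb R^{2N}$ with

$$\langle w_i,w_j\rangle=0\quad(0<|i-j|\le N),\qquad|\langle w_i,w_j\rangle|\le C\sqrt{\frac{\log\ell}N}\quad(i\ne j).$$

To obtain them, concatenate independent random orthonormal bases, placed alternately in two orthogonal copies of $\mathbb R^N$. The second property follows from spherical concentration and a union bound.

Keep the component in $V_0$. Give each branch and each generation of the bisection its own copy of $\mathbb R^{2N}\otimes\mathbb R^{2R}$. For the $i$-th run $I$ in that generation, embed $V_I$ isometrically in $\mathbb R^{2R}$ and replace $u_{x,I}$ by $w_i\otimes u_{x,I}$. The total dimension is

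$$O(NR\log\ell)=O(\ell^{\theta_k}\log^5\ell).$$

Norms are unchanged, since a node is interior to at most one run per generation. In a generation $h$ that contributes, run lengths are within a factor of two of $\ell_h=\ell/2^h$. That generation changes the inner product of two nodes only if they lie on the same branch, at a distance $r\ge N\ell_h/2$. Since then $r\le\ell$, their squared distance changes in total by at most

$$C\sqrt{\frac{\log\ell}N}\sum_{h:\,\ell_h\le2r/N}\ell_h^\alpha\le\frac{Cr^\alpha\sqrt{\log\ell}}{N^{\alpha+1/2}}\le\frac{Cr^{\alpha-1}}{(\log\ell)^{3/2}}.$$

As $\alpha-1\le1/3$, this is a vanishing fraction of both adjacent gaps in (9), uniformly in $r$. All strict comparisons are therefore preserved. Apply (8) and normalize. ∎

### A.6 Proof of Theorem 2: upper bound

Keep the terminology of A.5, and put $b=\lceil\sqrt\ell\log\ell\rceil$. This time use

$$\kappa(j)=\cos^{2\ell}\!\Big(\frac{\pi j}{2n}\Big)=\mathbb E\cos\Big(\frac{\pi jZ}n\Big),\qquad Z\sim\operatorname{Bin}(2\ell,\tfrac12)-\ell.$$

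The profile $\psi(r)=\sum_{1\le i,i'\le r}\kappa(i-i')$ has gaps at least one. For $|j|\le n$ we have $\kappa(j)\le e^{-cj^2/\ell}$. Hence, uniformly for $b\le r\le n$,

$$\psi(r)=Ar-B+o(1),\qquad A=\sum_{|j|\le n}\kappa(j),\quad B=\sum_{|j|\le n}|j|\kappa(j).\tag{10}$$

**Nodes far from the vertices of $T$.** Hoeffding's inequality gives $\Pr(|Z|>b)\le2e^{-\log^2\ell}$. Discarding those frequencies realizes $\kappa(i-i')$ as a Gram matrix in dimension $O(b)$, with at most this entrywise error. Assign these vectors to the successive steps of each branch, using orthogonal spaces for different branches. Sum along root paths to obtain $u_x$.

Call a node *inner* if its distance from every vertex of $T$ is at least $b$. Suppose the path between two inner nodes uses $q+1$ branches. Then

$$\|u_x-u_y\|^2=\psi(\operatorname{dist}(x,y))-qB+o(1).$$

For $q=0$ this is immediate. For $q\ge1$, apply (10) on each branch.

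The number $q$ is the distance in $T$ between the midpoints of the branches containing $x$ and $y$. It is a squared Euclidean distance in $O(1)$ dimensions, obtained by giving each half-edge of $T$ its own direction. Append this embedding, scaled by $\sqrt B$, to cancel the term $-qB$.

Now apply (8). On the inner nodes we obtain a PSD matrix $G_0$ of rank $O(b)$, with entries

$$\rho^2-\tfrac12\psi(\operatorname{dist}(x,y))+o(1).$$

**The remaining nodes.** There are $O(b)$ of them. Give every off-diagonal entry involving one of them the value $\rho^2-\frac12\psi(\operatorname{dist}(x,y))$, and give them a common diagonal value $L$. Let $Q_L$ be their own block and $P$ their block against the inner nodes. Set

$$G=\begin{pmatrix}G_0+P^\top Q_L^{-1}P&P^\top\\P&Q_L\end{pmatrix}.$$

For large $L$, the block $Q_L$ is positive definite and its Schur complement is $G_0$. So $G$ is PSD and has rank $O(b)$. As $L\to\infty$, the correction $P^\top Q_L^{-1}P$ tends to zero. Since $\psi$ has gaps at least one, $G$ satisfies Assumption 1 for large $\ell$ and $L$. ∎
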